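# Drift Driven by Prospective Coding Lets a Self-Organizing Network Learn Exactly Circulant Connectivity from Weakly Disordered Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring attractor networks are usually built from translation-invariant recurrent weights, and Hebbian accounts take this symmetry from translation-invariant inputs. We prove that, in the self-organizing network of Emina and Kropff, the symmetry can arise without being present in the input. We study the lap-averaged learning equations with linear weight decay, for a large finite number $N$ of identical neurons on a long circular track. Recurrent synapses learn but do not transmit during training. Adaptation shifts firing relative to the feedforward drive, and plasticity converts this shift into a permanent drift of the receptive fields. For a slow tutor, weak inhibition, and disorder small compared with the shift, the network converges from random weights to a state in which all neurons follow one periodic orbit at equal time lags. If the recurrent learning rate is slowly lowered to zero, the recurrent matrix converges to an exactly circulant limit. The smallness thresholds depend on $N$ and on the initial weights. Without the shift, and with inhibition much weaker than the disorder, weak nondegenerate disorder instead collapses the population onto a number of fields bounded independently of $N$. At recall, with sufficient recurrent gain, the circulant network holds a bump to within one neuron forever if adaptation is weak. Just above the threshold for motion, it advances the bump by one neuron in exactly equal times.

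## I. Introduction

Continuous attractor neural networks store an angle or a position in the location of a bump of activity [1,2]. Firing-rate adaptation can make the bump travel or anticipate a moving cue [3]. The standard models use weights that depend only on the difference between preferred positions. Small departures from this symmetry make the bump slide toward a few favored locations [1,4], and irregular spatial tuning has a similar effect [5]. This is the fine-tuning problem.

Hebbian plasticity can build suitable weights from homogeneous experience [6,7], and evenly tiled fields optimize certain objectives on symmetric data [8]. In these accounts the network inherits a symmetry that is already present. Heterogeneity can be compensated approximately by additional mechanisms, such as homeostatic scaling or error-driven learning [4,9,10].

Emina and Kropff [11] combined Hebbian plasticity, adaptation and divisive inhibition in one tractable model. For a continuum of identical Gaussian inputs they found Gaussian stationary weights, and they showed that adaptation produces prospective firing. Convergence from random weights was observed in simulations, and the stability calculation omitted the inhibitory coupling between neurons. They identified disordered inputs as the next problem to address.

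In this work we prove convergence from random weights for weakly disordered inputs, in the regime of slow motion and weak inhibition specified below. The limit is not an equilibrium. Prospective firing makes every receptive field drift around the track, and inhibition spaces the neurons evenly along their common orbit. Shifting the neuron index is then equivalent to shifting time. Slow recurrent synapses average over time, so they become circulant, with no residual error from the disorder. To our knowledge, this route to attractor symmetry has not been described before.

Several ingredients have precedents. Backward shifts of place fields under temporally asymmetric plasticity are well known [12], and noise-driven coordinated drift was analyzed in [13]. Equally lagged orbits of identical oscillators, called splay states, come from [14]. Averaging of disorder by motion is familiar from vortex lattices [15]. Equal spacing is the global minimizer for Gaussian repulsion [16], and related flows of densities are treated in [17]. We need to exclude other local minima for finitely many neurons, which we do with an identity suggested by Dyson's circular gas [18].

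## II. Results

### A. The Model with Disordered Inputs

A tutor moves as $z=vt$ on the ring $\mathbb T=\mathbb R/L\mathbb Z$. Input neuron $a$ has a smooth tuning curve $R_a(z)\ge0$. Neuron $i\in\{1,\dots,N\}$ of the competitive layer receives the drive $u_i(z)=\sum_aJ_{ia}R_a(z)$. The equations of [11] are

$$
\tau\dot U_i=-U_i-V_i+u_i(vt),\qquad \tau_v\dot V_i=-V_i+mU_i,\qquad r_i=\frac{[U_i]_+^2}{1+\frac kN\sum_j[U_j]_+^2},\tag{1}
$$

$$
\dot J_{ia}=\eta_Jr_i(R_a-\alpha_JJ_{ia}^\beta),\qquad \dot W_{ij}=\eta_Wr_i(r_j-\alpha_WW_{ij}^\beta).\tag{2}
$$

We assume that the recurrent weights $W$ carry no current during training. They are switched on in Sec. II E.

The periodic response in Eq. (1) is $U_i=H_vu_i/(1+m)$, where $H_v$ multiplies $e^{iqz}$ by $h(qv)$ and

$$
h(\omega)=\frac{(1+m)(1+i\tau_v\omega)}{(1+i\tau\omega)(1+i\tau_v\omega)+m}=1+it_a\omega+O(\omega^2),\qquad t_a=\frac{m\tau_v-\tau}{1+m}.\tag{3}
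$$

Thus $H_vu(z)\approx u(z+t_av)$. Coding is prospective if the anticipation time $t_a$ is positive, and retrospective if it is negative.

As in [11], we average Eq. (2) over a lap. Except in Proposition 1, we take $\beta=1$. After rescaling time, amplitudes and $k$, the learning equations are

$$
\dot u_i=Cr_i-u_i\int r_i,\qquad r_i=\frac{[H_vu_i]_+^2}{1+\frac kN\sum_j[H_vu_j]_+^2},\qquad \dot W_{ij}=\eta\Big(\int r_ir_j-W_{ij}\int r_i\Big).\tag{4}
$$

Integrals run over $\mathbb T$, and $C$ is the symmetric operator with kernel proportional to $\sum_aR_a(z)R_a(z')$. Our theorems on learning concern Eq. (4), with each $u_i$ in the Sobolev space $H^6(\mathbb T)$.

Let $g_s$ be the Gaussian density of variance $s$, and $G_s$ its periodization. The *ideal input* is a uniform continuum of translates of $R=G_{\sigma_R^2}$. For this input $C$ is convolution with $G=G_\theta$, where $\theta=2\sigma_R^2$. For any other input we write

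$$
C=G*{}+D,\qquad \delta=\|D\|_{L^2\to H^6}.
$$

No spatial symmetry is required of the disorder $D$. It can describe irregular widths and amplitudes, occasional extra fields, or a running speed that varies along the track (parametrize the lap by time). A population of $N_{\rm in}$ Gaussian inputs with independent uniform centers has $\delta=O(N_{\rm in}^{-1/2})$ in probability.

A *random initial state* is $u_i^0=R*e^{X_i}$, where the $X_i$ are independent stationary Gaussian processes whose laws have full support in $C(\mathbb T)$. These are the drives produced by log-normal weights. We allow any initial drives close to $u^0$, which covers the sampling of such weights by a dense finite input population.

The constants $\sigma_R,\tau,\tau_v>0$ are fixed throughout. Constants in $O(\varepsilon)$ may depend on $L$, $N$ and $m$.

### B. Prospective Coding Is Not a Synaptic Equilibrium

**Proposition 1.** *Take the ideal input, any $\beta>0$, and any firing profile $r\ge0$ with $\int r>0$. If a neuron's lap-averaged feedforward rule is stationary, then its drive satisfies $\int r\,u'=0$.*

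*Proof.* Stationarity gives $\alpha_JJ^\beta\int r=R*r$, so $J$ is smooth and positive. Multiplying by $J'$ and integrating gives $0=\int J'\,(R*r)=\int u'r$. ∎

The integral is nonzero for a Gaussian rate displaced from a Gaussian drive. The stationary weights and the anticipatory shift computed in [11] therefore cannot both persist while plasticity continues. We next determine what happens instead.

### C. Self-Organization of an Exactly Circulant Network

#### 1. Statement

Two preliminary results are needed. The first describes an isolated neuron and is proved in Appendix A.

**Lemma 1.** *There is $L_0$ such that, for $L\ge L_0$, the equation $\dot u=G*u^2-u\int u^2$ has a positive even equilibrium $u_*$, which tends to $g_{2\theta}$ in $L^2$ as $L\to\infty$. Put $Z=\int u_*^2$ and $u_c=u_*(\cdot-c)$.*

*(a) The linearization at $u_*$ has a simple eigenvalue $0$, and its remaining spectrum lies in $[-Z,-Z/3]$.*

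*(b) From a random initial state the solution converges almost surely to some $u_c$, with $c$ uniformly distributed.*

*(c) The cosine coefficients $K_n$, $n\ge1$, of $K=u_*^3*u_*^2$ are positive and log-concave, and $\log K_n=-\gamma n^2+O(n)$ for some $\gamma>0$.*

With $\Lambda=2\int u_*u_*'^2$, define

$$
E(c_1,\dots,c_N)=\frac{Z}{6\Lambda N}\sum_{i,j}K(c_i-c_j).\tag{5}
$$

The second result is proved in Appendix B.

**Lemma 2.** *For each $L\ge L_0$ there is $N_0$ such that, for $N\ge N_0$, the only critical points of $E$ with nonnegative Hessian are the equally spaced configurations. These are nondegenerate minima modulo rotation, and almost every solution of $\dot c=-\nabla E$ converges to one of them.*

**Theorem 1.** *Let $L\ge L_0$, $N\ge N_0$ and $m\ge0$, with $t_a\ne0$. For almost every random initial state $u^0$ there is $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and*

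$$
0<k\le|v|\le\varepsilon,\qquad \delta\le\varepsilon|v|,\qquad \|u(0)-u^0\|\le\varepsilon.\tag{6}
$$

*Then the neurons can be numbered so that the following hold.*

*(i) The drives converge exponentially to a solution of the form*

$$
u_i(t)=Y(t+it_1),\qquad Y(t+Nt_1)=Y(t).\tag{7}
$$

*In this solution each drive is within $O(\varepsilon)$ of a translate of $u_*$. Consecutive centers are $L/N+O(\varepsilon)$ apart and move with velocity $-Zt_av\,(1+O(\varepsilon))$.*

*(ii) There is a matrix $\overline W$ satisfying, exactly and with indices modulo $N$,*

$$
\overline W_{i+1,j+1}=\overline W_{ij}=\overline W_{ji}.\tag{8}
$$

*For any $W(0)$, one has $W(t)\to\overline W$ if $\eta(t)$ decreases smoothly to zero and $\int\eta\,dt=\infty$. For constant $\eta>0$, $\limsup_{t\to\infty}|W(t)-\overline W|\le C_1\eta$, with $C_1$ independent of $\eta$.*

*(iii) $\overline W_{ij}=\Gamma((i-j)L/N)+O(\varepsilon)$, where $\Gamma=u_*^2*u_*^2/Z$.*

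Thus Eq. (8) holds for a whole ball of input correlations. The proof applies equally when $u_i^0=u_{c_i}$ and the vector of centers has a density, even one that crowds all fields into a small arc.

#### 2. Reduction to the field centers

We use the persistence theorem for normally attracting manifolds [19] in the following form.

**(NH)** *Let a $C^4$ vector field on a Hilbert space have a compact invariant manifold on which the flow is trivial or a rigid rotation. Suppose the linearized flow contracts the normal directions exponentially. Then, for every $C^1$-nearby field, the maximal invariant set in a fixed tubular neighborhood is a $C^1$-nearby graph over the manifold. Each orbit starting near the graph converges exponentially to an orbit on it that starts nearby. For a $C^4$ family of fields, the graph is $C^3$ jointly in the base point and the parameters, with bounds controlled by those of the family.*

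All derivatives of $h$ are bounded, so $v\mapsto H_v$ is $C^4$ as a family of operators from $H^6$ to $H^1$. Hence the equation for $u$ is $C^4$ in $(u,v,k,D)$ near positive drives and $v=0$.

At $v=k=\delta=0$ the states $(u_{c_1},\dots,u_{c_N})$ form a torus of equilibria. It is normally attracting by Lemma 1(a), so it persists. By uniqueness, the perturbed torus is invariant under permutations of the neurons, and it is a product of circles when $k=0$. The flow on it therefore has the form

$$
\dot c_i=f(c_i)+kF_i(c),\tag{9}
$$

where $f$ does not depend on $k$.

To compute $f$ and $F$, put $\ell_c=(u_c^2)'$ and define the center of a drive by $\langle u-u_c,\ell_c\rangle=0$. We have

$$
G*\ell_c=Zu_c',\qquad\langle\ell_c,u_c\rangle=0,\qquad\langle\ell_c,u_c'\rangle=\Lambda.
$$

It follows that $\ell_c$ annihilates the range of the linearization $y\mapsto2G*(u_cy)-Zy-2u_c\langle u_c,y\rangle$. To first order in the parameters, a change $\Delta r$ of the rate function and the disorder $D$ then give

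$$
\dot c=-\frac Z\Lambda\int u_c'\,\Delta r-\frac1\Lambda\langle\ell_c,Du_c^2\rangle .
$$

Equations (3) and (4) give $\Delta r_i=2t_av\,u_{c_i}u_{c_i}'-\frac kNu_{c_i}^2\sum_ju_{c_j}^2$. Substituting, we obtain

$$
f(c)=-Zt_av+\Phi_D'(c)+O(v^2+\delta^2),\qquad F=-\nabla E+O(k+|v|+\delta),\tag{10}
$$

with errors measured in $C^1$. Here $\Phi_D(c)=\langle u_c^2,Du_c^2\rangle/(2\Lambda)$. The three leading terms describe drift, pinning by the disorder, and repulsion through inhibition.

#### 3. Proof of Theorem 1

*Removing the disorder by a change of coordinate.* Under Eq. (6), $f=-Zt_av(1+O(\varepsilon))$ in $C^1$, so $f$ has no zero. Define a constant $\omega$ and a map $\Theta$ by

$$
\Theta'=\omega/f,\qquad\Theta(0)=0,\qquad\Theta(c+L)=\Theta(c)+L.
$$

Then $\omega=-Zt_av(1+O(\varepsilon))$, and $\Theta$ is within $O(\varepsilon)$ of the identity in $C^2$. The phases $\varphi_i=\Theta(c_i)$, lifted to $\mathbb R$, obey

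$$
\dot\varphi_i=\omega+k\big[-\partial_iE(\varphi)+O(\varepsilon)\big].
$$

Every remaining effect of the disorder now carries the factor $k$. This is why no lower bound on $k/\delta$ is needed.

Let $\bar\varphi$ be the mean phase and $\psi_i=\varphi_i-\bar\varphi$. Since $\sum_i\partial_iE=0$ and $k\le|v|$, we have $\dot{\bar\varphi}=\omega(1+O(\varepsilon))$. So $s=k\bar\varphi/\omega$ can serve as time, and

$$
\frac{d\psi}{ds}=-\nabla E(\psi)+e(\psi,s),\qquad|e|+|\partial_\psi e|=O(\varepsilon).\tag{11}
$$

*Convergence.* At $v=k=\delta=0$, Lemma 1(b) shows that the solution from $u^0$ tends to a uniformly distributed point $c^0$ of the torus. Follow this solution for a long fixed time, and then use continuous dependence and (NH). For small $\varepsilon$, the actual solution is asymptotic to an orbit of Eq. (9) that passes as close to $c^0$ as we wish.

By Lemma 2, the gradient flow from $c^0$ almost surely tends to an equally spaced configuration. Number the neurons and choose lifts so that its mean-zero part is

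$$
\psi_i^*=\Big(i-\frac{N+1}2\Big)\frac LN .
$$

In the mean-zero hyperplane, take a ball $\mathcal B$ about $\psi^*$ on which $E$ is uniformly convex. For small $\varepsilon$ the solution of Eq. (11) enters $\mathcal B$. The ball is forward invariant, and any two solutions in it approach each other exponentially. Hence exactly one solution stays in $\mathcal B$ for all $s\in\mathbb R$. It attracts the others and satisfies $\psi-\psi^*=O(\varepsilon)$.

*Exact symmetry.* The map

$$
\sigma(\varphi_1,\dots,\varphi_N)=(\varphi_2,\dots,\varphi_N,\varphi_1+L)
$$

only relabels the neurons, so it sends solutions to solutions for every input. On $\psi$ it acts as an isometry fixing $\psi^*$. It therefore preserves the unique orbit just found, and $\sigma\varphi(t)=\varphi(t+t_1)$ on that orbit for some $t_1$.

The invariant torus is permutation symmetric, so $u_{i+1}(t)=u_i(t+t_1)$ with indices modulo $N$. This is Eq. (7). Along an approaching solution, $dt/ds$ differs from its value on the periodic orbit by an exponentially decaying amount. The convergence thus also holds in the time $t$, after a time shift of the periodic solution. The spacing and velocity follow from $\psi-\psi^*=O(\varepsilon)$ and Eq. (10). This proves (i).

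*Recurrent weights.* Let $a_i(t)$ and $p_{ij}(t)$ denote $\int r_i$ and $\int r_ir_j$ on the periodic solution. Set $\overline W_{ij}=\overline{p_{ij}}/\overline{a_i}$, where bars on the right denote time averages. By Eq. (7), $\overline{a_i}$ does not depend on $i$ and $\overline{p_{i+1,j+1}}=\overline{p_{ij}}$. This gives Eq. (8). Part (iii) follows from $r_i=u_{c_i}^2+O(\varepsilon)$.

The periodic function $p_{ij}-\overline W_{ij}a_i$ has mean zero, so it has a bounded primitive $b(t)$. The quantity $y=W_{ij}-\overline W_{ij}-\eta b$ obeys

$$
\dot y=-\eta\Big(\int r_i\Big)y+O(\eta^2)+O(|\dot\eta|)+\eta\,o(1)\qquad(t\to\infty),
$$

and $\int r_i$ is eventually bounded below by a positive constant. For constant $\eta$ this gives $\limsup|y|=O(\eta)$. If $\eta$ decreases to zero, then $\dot\eta$ is integrable, and $\int\eta\,dt=\infty$ gives $y\to0$. ∎

### D. Collapse in the Absence of Drift

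**Theorem 2.** *Let $L\ge L_0$, $N\ge1$ and $m\ge0$. Fix $D_1$ of norm one such that $\Phi_{D_1}$ has only nondegenerate critical points, and let $M$ be its number of maxima. For almost every random initial state there is $\varepsilon>0$ such that, if $D=\delta D_1$ and*

$$
0<\delta\le\varepsilon,\qquad|t_av|+v^2+k\le\varepsilon\delta,\qquad\|u(0)-u^0\|\le\varepsilon,
$$

*the drives converge to an equilibrium with at most $M$ distinct receptive fields.*

*Proof.* Equations (9) and (10) become $\dot c_i=\delta[\Phi_{D_1}'(c_i)+O(\varepsilon)]$, with the error measured in $C^1$. Almost surely no $c_i^0$ is a critical point. Without the error term, the solution from $c^0$ therefore tends to a hyperbolic sink whose coordinates are maxima of $\Phi_{D_1}$.

For small $\varepsilon$ the actual solution tends to the unique equilibrium near that sink. By uniqueness, this equilibrium is unchanged when two neurons assigned to the same maximum are exchanged. Their drives are therefore equal. ∎

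When $k\ll\delta$ and $v^2\ll\delta\ll|v|$, the two theorems apply to the same input, speed, inhibition and initial weights. At $m=\tau/\tau_v$ the code collapses onto at most $M$ fields. At any fixed larger $m$, with the small parameters chosen accordingly, it becomes a circulant network of $N$ distinct fields. A lag serves as well as a lead, with the drift reversed.

### E. Memory and Uniform Motion at Recall

We now freeze the weights and replace the drive in Eq. (1) by $A\frac LN\sum_j\overline W_{ij}r_j$. After rescaling $U$ and $V$, the recurrent gain $A$ enters only through $\kappa=k/A^2$. We enlarge $L_0$ if necessary.

**Theorem 3.** *Fix $L\ge L_0$ and a sufficiently small $\kappa>0$. There is $m_1>\tau/\tau_v$ with the following property. Let $0\le m<m_1$ with $m\ne\tau/\tau_v$, let $N$ be large enough, and let $\overline W$ come from Theorem 1 with $\varepsilon$ small enough. Then the recall network has an attracting invariant circle of bump states.*

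*(a) If $m<\tau/\tau_v$, the circle contains $N$ equilibria spaced one neuron apart. A bump on the circle never moves by more than one neuron.*

*(b) If $m>\tau/\tau_v$, the circle is a periodic orbit on which $U_{i+1}(t)=U_i(t+t_2)$ for a constant $t_2$.*

The proof is in Appendix C. In case (b), the number of neurons traversed measures elapsed time with the same gain everywhere on the ring, although the training input had no such uniformity.

## III. Discussion

In the regime studied here, prospective coding contributes to the construction of the attractor. It prevents synaptic equilibrium, and the resulting drift exposes every pair of neurons to every part of the environment. The symmetry of the recurrent matrix comes from the interchangeability of the neurons together with the periodicity of that drift.

In the original units, the leading drift velocity is $-\eta_J\alpha_J\bar r\,t_av$, where $\bar r$ is a neuron's mean rate. While plasticity is active, cells that lead their feedforward drive should thus shift their fields against the running direction, in proportion to their lead and with their order preserved.

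The results have definite limits.

- The tolerance $\varepsilon_0$ is not quantified and may shrink rapidly with $N$, because the alternating displacement mode of the tiling is only weakly damped.
- We have not treated strong inhibition, $\beta\ne1$, recurrent transmission during training, or the calibration of a speed signal.
- The mechanism removes disorder in the input, but not differences among the competitive neurons themselves.

The symmetry step of the proof needs only a locally unique orbit. Extending the result to the first two of these regimes is therefore mainly a question of stability.

## Appendix A: The Isolated Neuron

### 1. Profile and spectrum

We identify an $L$-periodic function with its restriction to $[-L/2,L/2]$, extended by zero. On the line, $w_\infty=\sqrt2\,e^{-x^2/4\theta}$ solves $w=g_\theta*w^2$.

**Lemma 3.** *Let $\mathcal G_L$ be smooth, positive, even, $L$-periodic kernels with nonnegative Fourier coefficients, tending to $g_\theta$ in $L^2$. For large $L$ the following hold.*

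*(a) The iteration $u\mapsto\mathcal G_L*u^2/\int u^2$, started at $G_{2\theta}$, converges to a positive even $u_L$, and $u_L\to g_{2\theta}$ in $L^2$. The function $w_L=u_L/\int u_L^2$ solves $w=\mathcal G_L*w^2$.*

*(b) The operator $T_L=2\mathcal G_L*(w_L\,\cdot)$ has simple eigenvalues $2$ and $1$, with eigenfunctions $w_L$ and $w_L'$. Its remaining spectrum lies in $[0,2/3]$.*

*(c) If solutions of $w=\mathcal G_L*w^2$ tend to $w_\infty$ in $L^2$ along a sequence $L\to\infty$, they are eventually translates of $w_L$.*

*Proof.* The operator $T_\infty=2g_\theta*(w_\infty\,\cdot)$ sends $w_\infty\phi$ to $2w_\infty\,\mathbb E\,\phi(x/2+\xi)$, where $\xi$ is a centered Gaussian of variance $\theta/2$. Hermite polynomials diagonalize this averaging operator. Hence the nonzero spectrum of $T_\infty$ consists of the simple eigenvalues $2^{1-n}$, $n\ge0$, with eigenfunctions of parity $(-1)^n$ [2].

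If $f_L\to w_\infty$ in $L^2$, the integral kernels of $2\mathcal G_L*(f_L\,\cdot)$ converge in $L^2(\mathbb R^2)$. These operators therefore converge in norm to the compact operator $T_\infty$.

(a) The derivative of the limiting iteration at $g_{2\theta}$ has the spectrum of $T_\infty$, with $2$ replaced by $0$. On even functions its spectral radius is $1/2$. The values and derivatives at $g_{2\theta}$ of the periodic iterations converge to those of the limiting one. Their second derivatives are uniformly bounded nearby, since $\|\mathcal G_L*(f\phi)\|_2\le\|\mathcal G_L\|_2\|f\|_2\|\phi\|_2$. In an adapted norm they are thus contractions of a fixed small ball, with fixed points tending to $g_{2\theta}$.

(b) Norm convergence leaves one simple eigenvalue near $2$, one near $1$, and the rest in $|\lambda|\le2/3$. The equation and its derivative identify the first two. The spectrum is nonnegative because $T_L$ is similar to a positive semidefinite operator.

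(c) Otherwise, translate such a solution $\tilde w$ to minimize its distance from $w_L$. The normalized difference $\phi$ is orthogonal to $w_L'$ and satisfies $\phi=\mathcal G_L*((w_L+\tilde w)\phi)$. By norm convergence and compactness, both $\phi$ and $w_L'/\|w_L'\|$ converge along a subsequence to unit vectors in the one-dimensional kernel of $T_\infty-1$. This contradicts their orthogonality. ∎

Take $\mathcal G_L=G$ and $u_*=u_L$. The linearization in Lemma 1 is $Z(T_L-1)-2u_*\langle u_*,\cdot\rangle$. Its rank-one term changes only the eigenvalue of $u_*$, from $Z$ to $-Z$. The spectrum is the same in $H^6$ as in $L^2$, because $T_L$ is smoothing. This proves Lemma 1(a).

### 2. Fourier coefficients

The Fourier coefficients $a_n$ of $w_L$ satisfy

$$
a_n=e^{-bn^2}(a*a)_n,\qquad b=2\pi^2\theta/L^2.
$$

Products and convolutions preserve log-concavity of sequences [20]. The iteration in Lemma 3(a) thus shows that $a$ is nonnegative, even, log-concave and nonincreasing in $|n|$. Since $w_L$ is not constant, $a_1>0$, and the recursion gives $a_n>0$ for all $n$.

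For $p=2,3$, the largest term of the $p$-fold convolution $(a^{*p})_n$ has its indices as equal as possible. The whole sum exceeds that term by at most a polynomial factor. Indeed, only polynomially many terms have all indices in $[-n,n]$, and the other terms add up to $O(a_n)$. Therefore $e_n=-\log a_n-2bn^2$ satisfies

$$
e_n=e_{\lfloor n/2\rfloor}+e_{\lceil n/2\rceil}+O(\log n),
$$

which gives $e_n=O(n)$. Finally, $K_n$ is a constant multiple of $(a^{*2})_n(a^{*3})_n$. This proves Lemma 1(c), with $\gamma=b+2b/3$.

### 3. Selection of a single field

*Convergence.* Write $u=R*J$ and use the time $ds=(\int u^2)\,dt$. Then

$$
\frac{dJ}{ds}=R*\rho-J,\qquad\rho=\frac{u^2}{\int u^2}.
$$

Positivity is preserved, $\int J\to1$, and variation of constants shows that the orbit is precompact in $L^2$. Up to a time change with rate bounded above and below, $j=J/\|J\|_2$ follows the gradient ascent of $\frac13\int(R*j)^3$ on the unit sphere.

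The Łojasiewicz–Simon theorem [21] states that a precompact gradient trajectory of an analytic functional converges if the Hessian at its limit points is Fredholm. Here the Hessian is a compact operator minus a positive multiple of the identity. So $j$ converges. It follows that $\rho$ and $J$ converge, and that $u$ converges in $H^6$ to an equilibrium.

*Unstable limits have probability zero.* At an equilibrium put $w=u/\int u^2$, so that $w=G*w^2$. Define the Markov operator $P\phi=G*(w^2\phi)/w$. It is reversible for the probability measure $\pi\propto w^3$. As in Sec. A 1, the linearization has the spectrum of $2P-1$, with the top eigenvalue replaced by $-1$.

Suppose the second eigenvalue of $P$ exceeds $1/2$. Split $L^2$ into the spectral subspace of the largest eigenvalue of the linearization and its complement. In a small ball and an adapted norm, the time-one map preserves the open cone $\|y^+\|>\|y^-\|$ of differences and expands $y^+$. Two points whose iterates remain in the ball therefore cannot differ by a vector in this cone.

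For each integer $n$, the map $X\mapsto J(n)$ is $C^1$, and its derivative has dense range. A Gaussian measure of full support has a dense set of directions, the Cameron–Martin space, along which its conditional laws have densities. Near any $X$, choose such a direction that the derivative maps into the cone. Each line in that direction contains locally at most one point whose iterates stay in the ball from time $n$ on. These points form a null set. Countable covers complete the argument.

*The remaining equilibria are localized.* Now let the second eigenvalue of $P$ be at most $1/2$. In this step $C$ denotes constants independent of $L$. Place a maximum of $w$ at $0$.

The convolution of $g_\theta$ with a nonnegative function satisfies $(\log w)''\ge-1/\theta$, so $w(x)\ge w(0)e^{-x^2/2\theta}$. The equation $w=G*w^2$ then gives $1\le w(0)\le\sqrt3$ and $|w'|\le C$.

Let $(x,y)$ be one step of the stationary chain, with density proportional to $w(x)^2G(x-y)w(y)^2$. The spectral gap gives

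$$
\operatorname{Var}_\pi\phi\le\mathbb E\,(\phi(x)-\phi(y))^2 .
$$

We have $\operatorname{dist}(x,0)^2G(x)\le CG_{2\theta}(x)$, and comparison of Fourier coefficients gives $\langle w^2,G_{2\theta}*w^2\rangle\le\langle w^2,G*w^2\rangle$. Hence $\mathbb E\operatorname{dist}(x,y)^2\le C$. Taking $\phi=|x|$ on $[-L/2,L/2]$ yields $\operatorname{Var}_\pi|x|\le C$.

By Chebyshev's inequality, half of $\pi$ lies on a set of bounded length, so $\int w^3\le C$. Then $\pi([-1,1])\ge1/C$, which bounds the mean of $|x|$. Consequently $\int x^2w^3\le C$.

Together with $|w'|\le C$, this shows that $w(x)\to0$ as $|x|\to\infty$, uniformly in $L$. Next, $\int w=\int w^2\le C+\frac12\int w$, so $\int w\le C$ and the tails of $w^2$ are uniformly small. Any sequence of such equilibria with $L\to\infty$ thus has a subsequence converging in $L^2$ to a bounded positive solution of $w=g_\theta*w^2$ on the line, maximal at $0$.

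*The limit is Gaussian.* For maximizers of the underlying variational problem this is Lieb's theorem [22]. For our solution we combine a bound of Li–Yau type [23] with a Pohozaev identity.

If $(\log f)''\ge-1/a$, then $(\log(g_\theta*f))''\ge-1/(a+\theta)$. To see this, write $f=e^{-x^2/2a}\phi$ with $\phi$ log-convex, complete the square, and use that averages of log-convex functions are log-convex. Iterating $a\mapsto a/2+\theta$ from $a=\theta$ gives

$$
(\log w)''\ge-\frac1{2\theta}.\tag{A1}
$$

For smooth compactly supported $\chi$, symmetrization gives

$$
-\frac13\int\chi'w^3=\int\chi w^2w'=-\frac1{2\theta}\iint w(x)^2w(y)^2\,(\chi(x)-\chi(y))(x-y)\,g_\theta(x-y).
$$

Let $\chi(x)=x$ on larger and larger intervals, with $\chi'$ bounded. We obtain $\iint w(x)^2w(y)^2(x-y)^2g_\theta(x-y)=\frac{2\theta}3\int w^3$. Since $g_\theta''=(x^2/\theta^2-1/\theta)g_\theta$, this says that $\int w^2w''=-\frac1{3\theta}\int w^3$. Integration by parts now gives

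$$
\int w^3(\log w)''=\frac32\int w^2w''=-\frac1{2\theta}\int w^3 .
$$

So equality holds everywhere in Eq. (A1), and $w=w_\infty$.

By Lemma 3(c), for large $L$ every equilibrium that is not linearly unstable is a translate of $u_*$. Stationarity of $X$ makes the limiting center uniform. This proves Lemma 1(b). ∎

## Appendix B: Stability and Uniqueness of the Even Tiling

We prove Lemma 2. Rescale the centers to angles $x_i$, and normalize $E$ to $\frac1{2N}\sum_{i,j}K(x_i-x_j)$. Constants in this appendix do not depend on $N$. Put

$$
\mu_n=\frac1N\sum_je^{inx_j},\qquad\Psi(x)=\frac1N\sum_jK(x-x_j),\qquad S^2=\sum_{n\ge1}nK_n|\mu_n|^2.
$$

Then $\Psi(x)=\text{const}+\operatorname{Re}\sum_{n\ge1}K_n\bar\mu_ne^{inx}$ and $\partial_iE=\Psi'(x_i)$. The Hessian is the quadratic form

$$
\sum_i\Psi''(x_i)y_i^2-\frac1N\sum_{i,j}K''(x_i-x_j)y_iy_j.\tag{B1}
$$

Let $x$ be a critical point at which this form is nonnegative.

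*A first bound.* We have

$$
\frac1N\sum_i\Psi''(x_i)=-\sum_nn^2K_n|\mu_n|^2.\tag{B2}
$$

The trace of (B1) is nonnegative, so $S^2\le|K''(0)|/N$.

*An exponential bound.* Define

$$
\Delta(x,y)=\tfrac12\big(\Psi'(x)-\Psi'(y)\big)\cot\tfrac{x-y}2,\qquad\Delta(x,x)=\Psi''(x).
$$

If $x_i\ne x_j$, then $\Delta(x_i,x_j)=0$. If $x_i=x_j$ with $i\ne j$, testing (B1) on the difference of the two coordinate vectors gives $\Psi''(x_i)\ge0$. Hence $\sum_{i\ne j}\Delta(x_i,x_j)\ge0$.

Summing a geometric series gives

$$
\Delta(x,y)=-\operatorname{Re}\sum_nnK_n\bar\mu_n\Big[\frac{e^{inx}+e^{iny}}2+\sum_{l=1}^{n-1}e^{ilx+i(n-l)y}\Big].
$$

Average over all pairs and remove the diagonal using Eq. (B2). The result is

$$
\sum_nn\Big(1-\frac nN\Big)K_n|\mu_n|^2\le\sum_{j,l\ge1}(j+l)K_{j+l}\,|\mu_{j+l}\mu_j\mu_l|.\tag{B3}
$$

Use $\sqrt{nK_n}\,|\mu_n|\le S$ for $n=j+l$, and apply Cauchy–Schwarz in $(j,l)$. The right side is then at most $A_0S^3$, where

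$$
A_0^2=2\sum_{j,l\ge1}\frac{K_{j+l}}{K_jK_l}.
$$

This constant is finite. By Lemma 1(c), $Q_n=-\log K_n$ is convex and equals $\gamma n^2+O(n)$. For $j\le l$ and $l\ge2$, comparison with the chord from $\lceil l/2\rceil$ to $l$ gives $Q_{j+l}-Q_l\ge j(\frac32\gamma l-C)$. Also $Q_j\le j(\gamma l+C)$. The summand is therefore at most $e^{-j(\gamma l/2-2C)}$.

The left side of Eq. (B3) is at least $S^2/10-\sum_{n>0.9N}n^2K_n$. By the first bound, $A_0S\le1/20$ for large $N$. Thus $S^2\le e^{-0.81\gamma N^2+O(N)}$, and

$$
\zeta:=\max_{1\le n\le N/2}N|\mu_n|\le e^{-0.28\gamma N^2+O(N)}.\tag{B4}
$$

*Closeness to equal spacing.* Write $\prod_j(z-e^{ix_j})=z^N+b_1z^{N-1}+\dots+b_N$. Newton's identities and induction give $|b_n|\le\zeta$ for $n\le N/2$. The roots lie on the unit circle, so $|b_{N-n}|=|b_n|$ and $|b_N|=1$. By Rouché's theorem, each root of $z^N+b_N$ has exactly one $e^{ix_j}$ within distance $8\zeta$. So $x$ is within $O(\zeta)$ of an equally spaced configuration $x^*$ in each coordinate. Rotate $x^*$ so that $x-x^*$ has mean zero.

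*Local convexity.* The point $x^*$ is critical by symmetry. Its Hessian is circulant, and the eigenvalue of the Fourier mode $p\not\equiv0\pmod N$ is

$$
\frac12\sum_{n\equiv p}n^2K_{|n|}-\frac12\sum_{n\equiv0}n^2K_{|n|}\ \ge\ e^{-0.25\gamma N^2-O(N)},
$$

because $p$ has a representative with $|n|\le N/2$.

Along the segment from $x^*$ to $x$, the Hessian changes by $O(\zeta)$. By Eq. (B4) this is smaller than the bound above for large $N$, so $E$ is strictly convex on the segment. Both ends are critical points, and therefore $x=x^*$.

Finally, $E$ is analytic, so each gradient trajectory converges [21]. The cone argument of Appendix A 3, applied with Lebesgue measure, shows that almost none converges to a point with a negative Hessian eigenvalue. ∎

## Appendix C: The Recall Dynamics

### 1. The continuum network

On $H^1\times H^1$, near positive $U$, consider

$$
\tau\dot U=-U-V+\frac{\Gamma*U^2}B,\qquad\tau_v\dot V=-V+mU,\qquad B=1+\frac\kappa L\int U^2.\tag{C1}
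$$

The kernel $\Gamma/Z$ is the autocorrelation of $u_*^2/Z$. It has nonnegative Fourier coefficients and tends to $g_{2\theta}$ in $L^2$. Lemma 3, with $2\theta$ in place of $\theta$, gives a bump $w=\Gamma*w^2$.

The pair $U=aw$, $V=mU$ is stationary when $a=(1+m)B$. For small $\kappa$ this quadratic equation has two positive roots, and the larger has $B>2$. At that root, the derivative of the recurrent input divided by $1+m$ has the spectrum in Lemma 3(b), with $2$ replaced by $2/B<1$. Each spectral value $\nu$ contributes the growth rates $\lambda$ solving

$$
\tau\tau_v\lambda^2+\big[\tau+\tau_v-\nu(1+m)\tau_v\big]\lambda+(1+m)(1-\nu)=0.
$$

For $\nu<1$ and $m\le\tau/\tau_v$, both roots have negative real part. For $\nu=1$ the roots are $0$ and $m/\tau-1/\tau_v$. The circle of static bumps is thus normally attracting when $m<\tau/\tau_v$.

At $m=\tau/\tau_v$ the neutral spectrum is a single $2\times2$ Jordan block, acting on odd functions. We use the center manifold theorem for group orbits [24]. It states that a finite-dimensional neutral spectrum, with the rest strictly stable, yields a smooth, locally attracting, symmetric center manifold on which the flow is a skew product. Here the reduced equations are

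$$
\dot c=p(y,m),\qquad\dot y=y\,Q(y,m),
$$

with $p$ odd and $Q$ even in $y$. The Jordan block gives $\partial_yp\ne0$, and $Q(0,m)=m/\tau-1/\tau_v$. The zeros of $Q$ form a branch of traveling bumps with

$$
m=\tau/\tau_v+m_2y^2+o(y^2).
$$

Such bifurcations are familiar in adaptive neural fields [3,25]. The traveling bumps are stable if $m_2>0$, which we now verify.

A bump traveling at speed $p$ satisfies $(1+m)U=H_{-p}(\Gamma*r)$, where $r=U^2/B$. Since $\int rU'=0$,

$$
\sum_qq\,\operatorname{Im}h(qp)\,\hat\Gamma(q)\,|\hat r(q)|^2=0.
$$

If $d(\omega)$ is the denominator in Eq. (3), then $\operatorname{Im}h(\omega)=(1+m)\,\omega\,(m\tau_v-\tau-\tau\tau_v^2\omega^2)/|d(\omega)|^2$. Hence

$$
m\tau_v-\tau=\tau\tau_v^2\,p^2\,\langle q^2\rangle,\tag{C2}
$$

where the average has nonnegative weights $q^2\hat\Gamma|\hat r|^2/|d(qp)|^2$. As $y\to0$ it tends to a positive limit, so $m_2>0$. Equation (C1) therefore has a normally attracting traveling bump for $m$ in some interval $(\tau/\tau_v,m_1)$.

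For a Gaussian bump of width $\sigma_u$ on the line, $\langle q^2\rangle=2/\sigma_u^2$ at onset. Equation (C2) then gives $1/\sqrt2$ times the speed predicted by the projection method [3], close to the factor $0.72$ fitted in [11].

### 2. The learned finite network

By Theorem 1(ii) and (iii), trigonometric interpolation gives a smooth even $\tilde\Gamma$ with $\tilde\Gamma((i-j)L/N)=\overline W_{ij}$ and $\|\tilde\Gamma-\Gamma\|_{H^1}=O(\varepsilon)$. In Eq. (C1), replace $\Gamma$ by $\tilde\Gamma$, and replace both integrals by Riemann sums at the points $jL/N$. The values of $U$ and $V$ at these points then obey exactly the recall network.

On bounded sets, this modified field differs from Eq. (C1) by $O(1/N)+O(\varepsilon)$ in $C^1$, where the first constant does not depend on $N$. By (NH), the attracting circle persists for large $N$ and then small $\varepsilon$.

Sampling at the points $jL/N$ is an open map. It is injective on the circle, because the phase of the first discrete Fourier coefficient is a coordinate there. The image is therefore an attracting invariant circle of the recall network.

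By uniqueness, the circle is invariant under the shift by $L/N$. For $m<\tau/\tau_v$ it is also invariant under reflection. Reflection reverses its orientation, so the two fixed points of the reflection are equilibria. The shifts of one of them give $N$ equilibria, which no trajectory on the circle can cross.

For $\tau/\tau_v<m<m_1$ the circle carries no equilibrium and is a single periodic orbit. The shift must then act on it as a translation in time. This proves Theorem 3. ∎
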